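# On merging control-Lyapunov functions with bounded complexity and near-optimal cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuous-time, infinite-horizon linear-quadratic problem with $n$ states and symmetric linear state and input constraints, under stabilizability and observability. Given $\varepsilon\in(0,1)$, we merge the Riccati "mother" function with "father" functions built from polynomials of degree $O(n^2\varepsilon^{-1}\log(2n/\varepsilon))$. This degree does not depend on the plant, the weights or the constraints. The result is a convex control Lyapunov function (CLF) with a locally Lipschitz static feedback, which satisfies the constraints and equals the optimal linear regulator near the origin. With $L$ fathers, the closed-loop cost from $x$ is at most the optimal constrained cost from $(1+\varepsilon)x$, whenever the latter lies in a prescribed range $[5^{-L}c,c]$. Merging all fathers of this size extends the bound to every state. The CLF and the feedback are then semialgebraic jointly in the state and the problem data, so one algebraic formula serves all problems of given dimensions. Such a CLF need not exist if the factor $1+\varepsilon$ is moved from the state to the cost, or if one-sided constraints are allowed.

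## I. Introduction

Without constraints, the linear-quadratic problem is solved by one algebraic equation, whose size is the same for a stiff or lightly damped plant as for any other. With constraints, the optimal cost is transcendental in general, and the size of the usual approximations depends on the plant.

Merging is an attempt to retain the simplicity of the unconstrained solution. One combines the Riccati function (the mother) with a function shaped by the constraints (the father) [1], [2]. Blanchini, Fabiani and Grammatico [3] obtain in this way a locally optimal CLF of bounded complexity, provided that a partial control-sharing condition holds. They give no bound on the loss in domain or in cost, and they list input constraints and sub-optimality bounds as open directions.

Here we ask whether bounded complexity is compatible with losing almost nothing, in both domain and cost, for every plant. For symmetric constraints, we show that it is.

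### A. Why bounded complexity?

Several methods approximate a *fixed* problem arbitrarily well. Explicit predictive control does so in discrete time, with a size that depends on the horizon [4]. Its continuous-time versions work with sequences of constrained arcs on a finite horizon [5]. Relaxed dynamic programming gives multiplicative cost bounds, but no a priori bound on the representation [6]. Moment relaxations have convergence rates with problem-dependent constants [7].

The situation is similar for the domain. Smoothed polyhedral functions are universal [8], and implicit invariant sets converge at a plant-dependent rate [9]. Sets with polynomial support functions admit exact invariance conditions [10].

We know of no earlier result that gives near-optimal cost with a complexity bound that is uniform in the data. Uniformity does not follow from universality. For instance, stable planar switched linear systems always have polynomial Lyapunov functions, but the required degree is unbounded [11].

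### B. Contribution

The setting is given in §II: symmetric linear constraints, $(A,B)$ stabilizable and $(A,Q)$ observable. We prove the following.

- For each cost budget there is a father that approximates the optimal cost up to that budget. It has at most $4n+1$ branches, each of degree $O(n^2\varepsilon^{-1}\log(2n/\varepsilon))$ (Theorem 1, §III).
- Merging $L$ fathers with the mother gives a CLF that is exactly optimal near the origin and near-optimal over a range of costs of ratio $5^L$. No control-sharing assumption is needed (Theorem 2, §IV).
- Merging all fathers of this size gives $V_{\rm opt}(x)\le V(x)\le V_{\rm opt}((1+\varepsilon)x)$ for all $x$, where $V_{\rm opt}$ is the optimal constrained cost. The function $V$ and its feedback are semialgebraic in the state and the data (Theorem 3).
- For the last result, neither the inflation of the state nor the symmetry can be dropped (Proposition 2).

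We use several known ideas. Our merging is a convex hull, as in [12], handled through conjugate functions, as in [13]. It is not the gradient-type merging of [2]. Polynomials in the dual variable are used in [10], high moments replace maxima in [8], [14], and discounted occupation measures appear in [15]. The determinant argument in Lemma 3 is the one used for barycentric spanners [16]. From [3] we take the idea of imposing a decrease condition on a function only where it is active.

The main new step is to show that $4n$ averaging times suffice for any plant, and that a branch with a short averaging time is active only where fast dissipation is available to pay for its error.

## II. Problem formulation and preliminaries

*Notation.* For a convex function $W$, $\partial W$ is the subdifferential, $\operatorname{dom}W$ is the set where $W$ is finite, and $W^*(x):=\sup_p\{p^\top x-W(p)\}$. We write $a_+:=\max\{a,0\}$. A function is *semialgebraic* if its graph is a finite Boolean combination of sets defined by polynomial inequalities. We use the standard volume bound: for $0<\delta\le1$, a subset of the unit ball of a $k$-dimensional normed space is covered by at most $(3/\delta)^k$ closed balls of radius $\delta$ centred in the subset.

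### A. An illustrative example

**Example 1.** For $\rho\ge4$, consider
$$\dot x=x+u_1+u_2,\qquad |u_1|,|u_2|\le1,\qquad J=\int_0^\infty (x^2+u_1^2+\rho u_2^2)\,dt .$$
The states that can be steered to the origin form the interval $(-2,2)$. Let $x(0)=1$.

Apply $u=(-1,-\rho^{-1/2})$ on $[0,1]$. This costs at most $3$ and leads to a state in $(0,1-\rho^{-1/2}]$. Then $u=(-1,0)$ reaches the origin within time $\frac12\ln\rho$. Hence the optimal cost is at most $3+\ln\rho$.

Conversely, every admissible trajectory satisfies $x(t)\ge1-e^t(J/\rho)^{1/2}$. If $J$ remained bounded along a sequence $\rho\to\infty$, we would have $x\ge\frac12$ on arbitrarily long intervals, which is a contradiction.

The optimal cost thus tends to infinity, but more slowly than any power of $\rho$. No algebraic expression in $\rho$ behaves in this way. This is why our guarantee allows a small inflation of the initial state. □

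In general, we write $y=(x,u)\in\mathbb R^n\times\mathbb R^m$ and consider
$$\dot x=f(y):=Ax+Bu,\qquad \ell(y):=x^\top Qx+u^\top Ru,$$
subject to $s$ symmetric constraints,
$$y\in\mathcal C:=\{(x,u)\mid \|Fx+Gu\|_\infty\le1\}.$$
The set $\mathcal C$ may be unbounded. The case $G=0$ is the one studied in [3].

A trajectory $y(\cdot)$ on $[0,\infty)$, with locally square-integrable input, is *admissible* if $y(t)\in\mathcal C$ almost everywhere. Its cost is $J(y):=\int_0^\infty\ell(y)\,dt$. Let $V_{\rm opt}(x)$ be the infimum of $J$ over the admissible trajectories from $x$, and let $\mathcal D:=\operatorname{dom}V_{\rm opt}$.

**Assumption 1.** $Q\succeq0$, $R\succ0$, $(A,B)$ is stabilizable and $(A,Q)$ is observable. □

This assumption holds throughout. The equation $A^\top P+PA-PBR^{-1}B^\top P+Q=0$ then has a unique solution $P\succ0$. The unconstrained optimal control is $u=-\hat Kx$, with $\hat K:=R^{-1}B^\top P$, and every trajectory satisfies
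$$x(t)^\top Px(t)\le\int_t^\infty\ell(y)\,dt'. \tag{1}$$
In particular, finite cost implies $x(t)\to0$. Since $-\hat Kx$ is admissible near the origin, $\mathcal D$ is the set of all states that can be steered to the origin under the constraints.

### B. Conjugate functions: Background

For $p\in\mathbb R^n$, define
$$\Gamma(p):=\{x\mid \exists u:\ y=(x,u)\in\mathcal C,\ \ p^\top f(y)+\ell(y)\le0\}.$$
This set is convex and contains $0$. The graph of $\Gamma$ is closed, because $R\succ0$ keeps $u$ bounded when $p$ and $x$ are bounded.

**Definition 1.** A convex function $W:\mathbb R^n\to\mathbb R$ is *dissipative* if $\partial W(p)\subseteq\Gamma(p)$ for all $p$. □

**Lemma 1.**

i) A finite convex function $W$ is dissipative if $\partial W(p)\cap\Gamma(p)\ne\emptyset$ for all $p$.

ii) Convex combinations and finite-valued suprema of dissipative functions are dissipative. □

*Proof.* i) We have $\nabla W(p)\in\Gamma(p)$ wherever the gradient exists. Every subgradient is a convex combination of limits of gradients [17, Th. 25.6]. The claim follows because $\Gamma$ has convex values and a closed graph.

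ii) We use i). For convex combinations, combine the subgradients. For a finite maximum, take a subgradient of an active function. An arbitrary supremum of continuous functions equals the supremum of a countable subfamily, so it is a pointwise limit of finite maxima. Their subgradients at $p$ accumulate at a subgradient of the limit [17, Th. 24.5], and $\Gamma(p)$ is closed. ∎

Thus a maximum of conjugates requires no common control.

### C. Problem formulation: Near-optimal merging

**Definition 2.** A *guaranteed-cost CLF* is a convex function $V:\mathbb R^n\to[0,\infty]$ with $V(0)=0$, open domain, compact sublevel sets and locally Lipschitz gradient, such that $x\in\Gamma(\nabla V(x))$ for all $x\in\operatorname{dom}V$. Its feedback is
$$\kappa_V(x):=\operatorname*{argmin}_{u:\ (x,u)\in\mathcal C}\ \{u^\top Ru+\nabla V(x)^\top Bu\}. \tag{2}$$
□

The solution of a strictly convex parametric quadratic program is continuous and piecewise affine in its parameters [4], here $(x,\nabla V(x))$. Hence $\kappa_V$ is locally Lipschitz.

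In closed loop, $\dot V\le-\ell$. Trajectories from $\operatorname{dom}V$ therefore exist for all times, are admissible, and satisfy
$$x(0)^\top Px(0)\le V_{\rm opt}(x(0))\le J\le V(x(0)). \tag{3}$$
By (1) and (3), the origin is asymptotically stable and attracts all of $\operatorname{dom}V$. The decrease of $V$ is strict if $Q\succ0$.

Given $\varepsilon\in(0,1)$, we seek a guaranteed-cost CLF of bounded complexity that equals $x^\top Px$ near the origin and satisfies
$$V(x)\le V_{\rm opt}((1+\varepsilon)x). \tag{4}$$
The right-hand side is $(1+\varepsilon)^2$ times the optimal cost from $x$ under the tightened constraints $\mathcal C/(1+\varepsilon)$. If (4) holds everywhere, then $\operatorname{dom}V\supseteq\mathcal D/(1+\varepsilon)$.

We fix the following numbers, which depend only on $n$ and $\varepsilon$:
$$\zeta:=\frac{\varepsilon}{10},\qquad \eta:=\frac{\zeta}{80n},\qquad d:=\Big\lceil\frac{13n}{\eta}\ln\frac1\eta\Big\rceil. \tag{5}$$
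Fathers are described in the dual variable.

**Definition 3.** A *father* is a dissipative function $W$, with $W(0)\le0$, of the form
$$W(p)=\max_{1\le j\le4n+1}\Big\{q_j(p)^{1/(2d)}+(p^\top X_jp)^{1/2}\Big\}-\gamma. \tag{6}$$
Here the $q_j$ are non-negative polynomials of degree at most $2d$, $X_j\succeq0$ and $\gamma\in\mathbb R$. Branches may be repeated. □

Since $\binom{n+2d}{n}\le(e(1+2d/n))^n$, a father has $(2n/\varepsilon)^{O(n)}$ coefficients.

## III. Father functions of bounded complexity

**Theorem 1.** Under Assumption 1, for every $c>0$ there is a father $W_c$ such that
$$W_c(p)\ge(1-\zeta)\big(p^\top x(0)-J(y)\big)-\zeta c \tag{7}$$
for all $p\in\mathbb R^n$ and all admissible trajectories with $J(y)\le c$. □

The proof takes up this section. We may assume $c=1$. Indeed, if $W$ works for the cost $\ell/c$ and the budget $1$, then $cW(p/c)$ works for $\ell$ and $c$.

Let $\mathcal T$ be the set of admissible trajectories with $J\le1$. It is convex, symmetric and invariant under forward time shifts. The set $\mathcal K:=\{x(0)\mid y\in\mathcal T\}$ is a symmetric convex neighbourhood of the origin, and it is bounded by (1). Let $\|\cdot\|$ be its gauge, $\mathbb B$ the closed unit ball of this norm, and $h$ the dual norm.

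For $y\in\mathcal T$, let
$$b(t):=2-\int_t^\infty\ell(y)\,dt'\in[1,2],\qquad\text{so that}\qquad\dot b=\ell(y).$$
We shall approximate the function
$$H(p):=\sup_{y\in\mathcal T}\{p^\top x(0)+b(0)\}.$$
It satisfies $H\ge H(0)=2$. For all $y\in\mathcal T$ and $t\ge0$, we also have
$$1+h(p)\le H(p)\le2+h(p),\qquad |p^\top x(t)|+b(t)\le H(p). \tag{8}$$

### A. Averaging along trajectories

Cover the pairs $(x(0),J(y))$, $y\in\mathcal T$, by balls of radius $\eta$ in the norm $\max\{\|\cdot\|,|\cdot|\}$. The centres give trajectories $y_1,\dots,y_N\in\mathcal T$, with $N\le(3/\eta)^{n+1}$. By (8),
$$\max_i\{p^\top x_i(0)+b_i(0)\}\ge H(p)-\eta\,(h(p)+1)\ge(1-\eta)H(p). \tag{9}$$

For $a\in\mathbb R$ and $b\in[1,2]$, define
$$\Phi(a,b):=\tfrac12\,e^{2d\eta(b-2)}\big[(b+a)^{2d}+(b-a)^{2d}\big].$$
Then
$$\tfrac12e^{-2d\eta}(|a|+b)^{2d}\le\Phi(a,b)\le(|a|+b)^{2d}. \tag{10}$$

For $\tau>0$, let $\mathbb E_\tau$ denote the average over an index $i$ uniform in $\{1,\dots,N\}$ and a time $t\ge0$ with density $e^{-t/\tau}/\tau$. Set
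$$H_\tau(p):=\big(\mathbb E_\tau\,\Phi(p^\top x_i(t),b_i(t))\big)^{1/(2d)}.$$
The function $H_\tau^{2d}$ is a positive polynomial of degree at most $2d$. Moreover, $H_\tau$ is convex, being a weighted $L^{2d}$ norm of functions that are affine in $p$. By (8) and (10), $H_\tau\le H$.

The next lemma shows that $H_\tau$ is dissipative up to an error of order $1/\tau$.

**Lemma 2.** For every $p$ there is $\bar y=(\nabla H_\tau(p),\bar u)\in\mathcal C$ such that
$$p^\top f(\bar y)+\ell(\bar y)\le H(p)/\tau .$$
□

*Proof.* We first show that
$$|\partial_a\Phi|\le2d\,\Phi^{1-1/(2d)},\qquad |\partial_a\Phi|\le\partial_b\Phi. \tag{11}$$
The first inequality follows from the power-mean inequality and $e^{2d\eta(b-2)}\le1$.

For the second, by symmetry we may take $a\ge0$, so that $\partial_a\Phi\ge0$. With $r:=2d-1$ and $w:=a-b$,
$$\partial_b\Phi-\partial_a\Phi=d\,e^{2d\eta(b-2)}\Big[\eta\big((w+2b)^{r+1}+w^{r+1}\big)-2w^r\Big].$$
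The bracket is non-negative if $w\le0$ or $w\ge1/\eta$. If $0<w<1/\eta$, then
$$(w+2b)^{r+1}\ge2(w+2)^r\ge2w^r(1+2\eta)^r\ge2w^r/\eta,$$
because $(1+2\eta)^r\ge e^{\eta r}\ge1/\eta$ by (5). This proves (11).

Now evaluate $\Phi$ and its derivatives at $(p^\top x_i(t),b_i(t))$, and set
$$Z:=2d\,H_\tau(p)^{2d-1},\qquad \omega:=\partial_a\Phi/Z,\qquad \bar y:=\mathbb E_\tau[\omega\,y_i(t)].$$
The state part of $\bar y$ is $\nabla H_\tau(p)$. By (11) and Jensen's inequality, $\mathbb E_\tau|\omega|\le1$. Since $\mathcal C$ is closed, convex and symmetric, $\bar y\in\mathcal C$.

The Cauchy–Schwarz inequality and (11) give
$$\ell(\bar y)\le\mathbb E_\tau[|\omega|\,\ell(y_i)]\le\mathbb E_\tau[\partial_b\Phi\ \dot b_i]/Z .$$
Adding $p^\top f(\bar y)=\mathbb E_\tau[\partial_a\Phi\ p^\top\dot x_i]/Z$, we obtain
$$p^\top f(\bar y)+\ell(\bar y)\le\frac1Z\,\mathbb E_\tau\Big[\frac{d\Phi}{dt}\Big]\le\frac{\mathbb E_\tau\Phi}{\tau Z}=\frac{H_\tau(p)}{2d\,\tau}\le\frac{H(p)}\tau .$$
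The second inequality is an integration by parts, in which the boundary term at $t=0$ is non-positive. ∎

A large $\tau$ makes the error small, but then $H_\tau$ may miss fast transients and fall far below $H$. We therefore use several values of $\tau$.

### B. Selecting the time scales

For $z\in\mathcal K$, define the settling time
$$T(z):=\inf\{t\ge0\mid \exists y\in\mathcal T:\ x(0)=z,\ \|x(t)\|\le\eta^4\},$$
which is finite by (1).

Start from $\mathcal S_0:=\eta^4\mathbb B$. For $j=1,2,\dots$, proceed as follows.

1. If $\mathcal K\subseteq\eta^{-2}\mathcal S_{j-1}$, set $k:=j-1$ and stop.
2. Otherwise, set $T_j:=\inf\{T(z)\mid z\in\mathcal K\setminus\eta^{-2}\mathcal S_{j-1}\}$.
3. Choose $\hat y_j\in\mathcal T$ and $t_j\le2T_j$ such that $z_j:=\hat x_j(0)\notin\eta^{-2}\mathcal S_{j-1}$ and $\|\hat x_j(t_j)\|\le\eta^4$.
4. Set $\mathcal S_j:=\operatorname{conv}(\mathcal S_{j-1}\cup\{z_j,-z_j\})$.

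Step 3 is possible because $T_j>0$. To see this, note that the points in step 2 have norm greater than $\eta^2$. On $\mathcal T$ the states are uniformly bounded and the inputs are uniformly bounded in $L^2$. Hence $\|x(t)-x(0)\|\le C(t+\sqrt t)$ on $\mathcal T$, for some plant-dependent $C$, and the norm cannot drop from $\eta^2$ to $\eta^4$ arbitrarily fast.

Since the sets $\mathcal S_j$ increase, $T_1\le T_2\le\cdots$.

**Lemma 3.** The procedure stops with $k\le4n$. □

*Proof.* Let $D_j$ be the largest absolute determinant of $n$ vectors of the compact set $\mathcal S_j$. Expand $z_j$ in a basis that attains $D_{j-1}$. Since $z_j\notin\eta^{-2}\mathcal S_{j-1}$, the absolute values of the coefficients sum to more than $\eta^{-2}$. One of them therefore exceeds $\eta^{-2}/n\ge\eta^{-1}$. Replacing the corresponding basis vector by $z_j$ gives $D_j\ge D_{j-1}/\eta$.

On the other hand, $\mathcal S_j\subseteq\mathbb B$ gives $D_j\le\eta^{-4n}D_0$. Thus $j\le4n$. ∎

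Define
$$\tau_j:=\eta^{-15}T_j,\qquad H^{(j)}:=H_{\tau_j}\quad(1\le j\le k),\qquad H^{(k+1)}:\equiv2 .$$
For each $p$, let $j(p)$ be the smallest $j\le k$ such that
$$|p^\top z_j|\ge\eta^3H(p),$$
and let $j(p):=k+1$ if there is no such index.

**Lemma 4.** For every $p$, $H^{(j(p))}(p)\ge(1-5\eta)H(p)$. □

*Proof.* Write $j=j(p)$ and $H=H(p)$. By the minimality of $j$ and $h(p)\le H$,
$$|p^\top z|\le\eta H\qquad\text{for all }z\in\eta^{-2}\mathcal S_{j-1}. \tag{12}$$
If $j=k+1$, this gives $h(p)\le\eta H$. Then $2\ge(1-\eta)H$ by (8), as required.

Let $j\le k$, and let $y_i$ attain the maximum in (9). We use a recurrence argument of Poincaré type. Cover $\mathcal K$ by at most $(3/\eta^4)^n$ closed balls of radius $\eta^4$. One of them contains $x_i(t)$ for all $t$ in a closed set $I\subseteq[0,T_j/2]$ of measure at least $(\eta^4/3)^nT_j/2$. Let $t_0:=\min I$.

For each $t\in I-t_0$, the trajectory
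$$\tfrac12\big(y_i(\cdot+t)-y_i(\cdot)\big)$$
belongs to $\mathcal T$. At time $t_0<T_j$, its state has norm at most $\eta^4$. By the definition of $T_j$, its initial state $\frac12(x_i(t)-x_i(0))$ lies in $\eta^{-2}\mathcal S_{j-1}$. Since $b_i$ is non-decreasing, (9) and (12) yield
$$p^\top x_i(t)+b_i(t)\ge(1-3\eta)H\qquad\text{for all }t\in I-t_0 .$$

On this set of times, the density $e^{-t/\tau_j}/\tau_j$ is at least $1/(e\tau_j)$. Therefore, by (10),
$$H^{(j)}(p)^{2d}\ge\delta\,e^{-2d\eta}\big((1-3\eta)H\big)^{2d},\qquad \delta:=\Big(\frac\eta3\Big)^{n+1}\Big(\frac{\eta^4}3\Big)^{n}\frac{\eta^{15}}{4e}.$$
From $\eta\le1/80$ and (5), we get $\delta\ge\eta^{7n+18}\ge\eta^{25n}\ge e^{-2d\eta}$. Hence
$$H^{(j)}(p)\ge e^{-2\eta}(1-3\eta)H\ge(1-5\eta)H .\qquad ∎$$

### C. An ellipsoidal correction

We now construct a term that cancels the error in Lemma 2. It does so only for those $p$ with $j(p)\le j$, which will be enough.

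For $j\le k$, define
$$\hat{\mathbb E}_j[\varphi]:=\frac1{2jT_j}\sum_{i=1}^j\int_0^{t_i}\varphi(\hat y_i(t))\,dt,\qquad g_j(p):=\big(\hat{\mathbb E}_j[(p^\top x)^2]\big)^{1/2}.$$
Since $t_i\le2T_j$ for $i\le j$, the underlying measure has mass at most one. Thus $g_j^2$ is a positive semidefinite quadratic form, and $g_j\le h\le H$.

**Lemma 5.** If $j(p)\le j\le k$, then $g_j(p)>0$, and there is $\tilde y=(\nabla g_j(p),\tilde u)\in\mathcal C$ such that
$$p^\top f(\tilde y)\le-\frac{2\eta^7H(p)}{T_j},\qquad \ell(\tilde y)\le\frac1{T_j}.$$
□

*Proof.* Write $H=H(p)$. Integrating along each $\hat y_i$ gives
$$\hat{\mathbb E}_j\big[(p^\top x)\,p^\top f(y)\big]=\frac1{4jT_j}\sum_{i=1}^j\Big[(p^\top\hat x_i(t_i))^2-(p^\top z_i)^2\Big].$$
The terminal terms sum to at most $4n\eta^8H^2\le\frac12\eta^6H^2$. The initial term with $i=j(p)$ is at least $\eta^6H^2$. Using $j\le4n$ and $64n\eta\le1$, we obtain
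$$\hat{\mathbb E}_j\big[(p^\top x)\,p^\top f(y)\big]\le-\frac{\eta^6H^2}{32nT_j}\le-\frac{2\eta^7H^2}{T_j}. \tag{13}$$
In particular, $g_j(p)>0$.

Set $\tilde y:=\hat{\mathbb E}_j[(p^\top x)\,y]/g_j(p)$. Its state part is $\nabla g_j(p)$. By the Cauchy–Schwarz inequality, $\hat{\mathbb E}_j|p^\top x|\le g_j(p)$, so $\tilde y\in\mathcal C$. The same inequality gives $\ell(\tilde y)\le\hat{\mathbb E}_j[\ell]\le1/(2T_j)$, because each $\hat y_i$ has cost at most one. The bound on $p^\top f(\tilde y)$ follows from (13) and $g_j(p)\le H$. ∎

### D. Proof of Theorem 1

We give smaller weights to the faster branches. For $1\le j\le k+1$, let
$$\alpha_j:=1-7\eta\,(k+2-j),\qquad \Psi_j:=\alpha_jH^{(j)}+\eta^8g_j,$$
with $g_{k+1}:\equiv0$. By Lemma 3, $1-35n\eta\le\alpha_j\le1-7\eta$. Define
$$W:=\max_{1\le j\le k+1}\Psi_j-2 .$$
Each $\Psi_j$ is convex, and $W$ has the form (6). Since $\Psi_j\le H$, we have $W(0)\le0$.

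*Approximation.* By Lemma 4,
$$\Psi_{j(p)}(p)\ge(\alpha_{j(p)}-5\eta)H(p)\ge(1-40n\eta)H(p)=(1-\zeta/2)H(p). \tag{14}$$
Since $H\ge2$, it follows that $W\ge(1-\zeta)(H-2)-\zeta$. This is (7) with $c=1$.

*Active branches.* If $j<j(p)$, then
$$\Psi_j(p)\le(\alpha_j+\eta)H(p)\le(\alpha_{j(p)}-6\eta)H(p),$$
which is smaller than $\Psi_{j(p)}(p)$ by (14). Hence the maximum at $p$ is attained by some $j\ge j(p)$.

*Dissipativity.* Fix $p$ and such an index $j$. If $j=k+1$, the active branch is constant, so $0\in\partial W(p)\cap\Gamma(p)$.

If $j\le k$, take $\bar y$ from Lemma 2 with $\tau=\tau_j$, and take $\tilde y$ from Lemma 5. Set
$$y:=\alpha_j\bar y+\eta^8\tilde y .$$
Since $\alpha_j+\eta^8\le1$, we have $y\in\mathcal C$. Its state part is $\nabla\Psi_j(p)\in\partial W(p)$. As $\ell$ is a convex quadratic form and $1-\alpha_j\ge\eta$,
$$\ell(y)\le\alpha_j\ell(\bar y)+\frac{\eta^{16}}{1-\alpha_j}\,\ell(\tilde y)\le\alpha_j\ell(\bar y)+\frac{\eta^{15}}{T_j}.$$
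Consequently,
$$p^\top f(y)+\ell(y)\le\frac{\eta^{15}}{T_j}\big(H(p)-2H(p)+1\big)\le0 .$$
Thus $\partial W(p)$ meets $\Gamma(p)$ for every $p$, and $W$ is dissipative by Lemma 1. ∎

**Remark 1.** The times $T_j$ and their ratios can be arbitrarily large. They affect the coefficients of the father, but not the number of coefficients. □

## IV. Application: Near-optimal merging with the Riccati function

### A. A convex-hull merging

Let $\nu$ be the largest diagonal entry of $(F-G\hat K)P^{-1}(F-G\hat K)^\top$. Then $\{\nu x^\top Px\le1\}$ is the largest sublevel set of the Riccati function on which $u=-\hat Kx$ is admissible. We shall preserve exact optimality on
$$\Omega_\varepsilon:=\{x\mid\nu\,x^\top Px\le1-\varepsilon\}.$$

The *mother* is $V_{\rm M}(x):=\psi(x^\top Px)$, where
$$\psi(v):=v\Big(1+\frac{(\nu v-1+\varepsilon)_+^2}{1-\nu v}\Big)\quad\text{if }\nu v<1,$$
and $\psi(v):=\infty$ otherwise. On its domain in $[0,\infty)$, the function $\psi$ is convex, and $\psi'\ge1$ is locally Lipschitz. If $\nu>0$, then $\psi$ tends to infinity as $v\to1/\nu$.

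Let $W_{\rm M}:=V_{\rm M}^*$. This function is finite and non-negative, and it vanishes at $0$. If $x\in\partial W_{\rm M}(p)$, then $p=\nabla V_{\rm M}(x)$. The pair $y=(x,-\hat Kx)$ lies in $\mathcal C$, and the Riccati equation gives $p^\top f(y)=-\psi'\,\ell(y)\le-\ell(y)$. Hence $W_{\rm M}$ is dissipative.

Given any family $\mathcal F$ of fathers, define the merged function $V_{\mathcal F}$ by
$$\overline W:=\sup\big(\{W_{\rm M}\}\cup\mathcal F\big),\qquad V_{\mathcal F}:=\big((1-\zeta)\overline W+\zeta W_{\rm M}\big)^*. \tag{15}$$

**Proposition 1.** $V_{\mathcal F}$ is a guaranteed-cost CLF. On $\Omega_\varepsilon$ it equals $x^\top Px$, and its feedback equals $-\hat Kx$. □

*Proof.* Suppose first that $\overline W$ is finite. Then $W:=(1-\zeta)\overline W+\zeta W_{\rm M}$ is dissipative by Lemma 1. Let $\overline V:=\overline W^*$. Since $\overline W(0)=0$ and $\overline W\ge W_{\rm M}$, we have $0\le\overline V\le V_{\rm M}$. By [17, Th. 16.4],
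$$V_{\mathcal F}(x)=\min\big\{(1-\zeta)\overline V(x')+\zeta V_{\rm M}(x'')\ \big|\ x=(1-\zeta)x'+\zeta x''\big\}. \tag{16}$$
Hence $0\le V_{\mathcal F}\le V_{\rm M}$. The domain of $V_{\mathcal F}$ is open because that of $V_{\rm M}$ is open. Its sublevel sets are compact because it is the conjugate of a finite convex function.

Let $x$ range over a compact subset of the domain. The minimizers $x''$ in (16) then stay in a compact sublevel set of $V_{\rm M}$. Varying only $x''$ gives
$$V_{\mathcal F}(x+\xi)+V_{\mathcal F}(x-\xi)-2V_{\mathcal F}(x)\le C|\xi|^2$$
for small $\xi$, uniformly on that subset. A convex function with this property has a locally Lipschitz gradient [18, Cor. 3.3.8].

For $p=\nabla V_{\mathcal F}(x)$, we have $x\in\partial W(p)\subseteq\Gamma(p)$. Thus $V_{\mathcal F}$ is a guaranteed-cost CLF.

By (3), $x^\top Px\le V_{\mathcal F}(x)\le V_{\rm M}(x)$, with equality on $\Omega_\varepsilon$. On that set, $-\hat Kx$ is admissible and is the unconstrained minimizer in (2).

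It remains to show that $\overline W$ is always finite. Apply the argument above to a family consisting of one father $W'$. Conjugating $V_{\{W'\}}(x)\ge x^\top Px$ and using $W_{\rm M}\ge0$ gives
$$(1-\zeta)W'(p)\le\tfrac14\,p^\top P^{-1}p .$$
This bound is the same for all fathers. ∎

### B. Sub-optimality bounds

**Theorem 2.** Under Assumption 1, let $c>0$ and let $L\ge1$ be an integer. There is a family $\mathcal F$ of at most $L$ fathers such that, with $v:=V_{\rm opt}((1+\varepsilon)x)$,
$$V_{\mathcal F}(x)\le v\quad\text{if }\ 5^{-L}c\le v\le c,\qquad\quad V_{\mathcal F}(x)\le v+5^{-L}c\quad\text{if }\ v<5^{-L}c .$$
If $\mathcal D$ is bounded, adding one more father also gives $\operatorname{dom}V_{\mathcal F}\supseteq\mathcal D/(1+\varepsilon)$. □

*Proof.* Suppose that $\mathcal F$ contains the father $W_{c'}$ of Theorem 1. Let an admissible trajectory from $z$ have cost $J\le c'$. Conjugating (7) gives $\overline V((1-\zeta)z)\le J+\zeta c'$. Taking $x''=0$ in (16), we obtain
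$$V_{\mathcal F}\big((1-\zeta)^2z\big)\le J+\zeta c'. \tag{17}$$

Let $\lambda:=(1+\varepsilon)^{-1}(1-\zeta)^{-2}$. Since $1/\lambda\ge1+3\varepsilon/5$, we have $\lambda^2\le1-\varepsilon/2$. Multiplying an admissible trajectory from $(1+\varepsilon)x$ by $\lambda$ gives an admissible trajectory from $x/(1-\zeta)^2$, and multiplies its cost by $\lambda^2$. Applying (17) along a minimizing sequence yields
$$V_{\mathcal F}(x)\le\Big(1-\frac\varepsilon2\Big)v+\frac{\varepsilon}{10}\,c'\qquad\text{whenever }v\le c'. \tag{18}$$

Take the budgets $c'=c,\ c/5,\dots,\ c/5^{L-1}$. If $5^{-L}c\le v\le c$, one of them lies in $[v,5v]$, and (18) gives the first bound. The smallest budget gives the second bound.

Finally, let $\mathcal D$ be bounded. The closure of $\lambda\mathcal D$ is a compact subset of the interior of $\mathcal D$. The convex function $V_{\rm opt}$ is therefore smaller than some $c'$ on that set. Add $W_{c'}$ to $\mathcal F$. By (17), the domain of $V_{\mathcal F}$ then contains $(1-\zeta)^2\lambda\mathcal D=\mathcal D/(1+\varepsilon)$. ∎

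**Remark 2.** The controller has no prediction horizon. The gradient $\nabla V_{\mathcal F}(x)$ is the maximizer in the conjugate (15), which is a concave problem in $n$ variables. The input then solves the quadratic program (2) in $m$ variables. □

All fathers have the same finite format, whatever the budget and the data. This allows us to remove the restriction on the range of costs.

**Theorem 3.** Fix $n$, $m$, $s$ and $\varepsilon\in(0,1)$. For data $\Theta=(A,B,Q,R,F,G)$ satisfying Assumption 1, let $V(\cdot\,;\Theta)$ be the function (15), where $\mathcal F$ is the family of all fathers. Let $\kappa(\cdot\,;\Theta)$ be its feedback. Then:

i) $V(\cdot\,;\Theta)$ is a guaranteed-cost CLF, with $V=x^\top Px$ and $\kappa=-\hat Kx$ on $\Omega_\varepsilon$;

ii) for all $x\in\mathbb R^n$,
$$V_{\rm opt}(x)\le V(x;\Theta)\le V_{\rm opt}((1+\varepsilon)x); \tag{19}$$

iii) $V$ and $\kappa$ are semialgebraic functions of $(x,\Theta)$ on the set where $V$ is finite. □

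*Proof.* Statement i) is Proposition 1, and the lower bound in (19) follows from (3). The upper bound is trivial if $x=0$ or if $v:=V_{\rm opt}((1+\varepsilon)x)$ is infinite. Otherwise $v>0$, and we apply (18) with $c'=v$.

For iii), we use the Tarski–Seidenberg theorem [19]: a set defined by polynomial inequalities, Boolean operations and quantifiers over finitely many real variables is semialgebraic.

Assumption 1, $P$, $\hat K$, $\nu$, $V_{\rm M}$ and the graph of $\Gamma$ are all defined by such formulas in $\Theta$. A function of the form (6) is given by a coefficient vector whose length depends only on $n$ and $\varepsilon$. The conditions that make it a father are
$$q_j\ge0,\qquad X_j\succeq0,\qquad W\text{ convex},\qquad W(0)\le0,\qquad \partial W(p)\subseteq\Gamma(p)\ \text{ for all }p .$$
These too are such formulas. Hence the pairs consisting of $\Theta$ and the coefficients of a father form a semialgebraic set. The supremum over this set, the conjugates in (15), the gradient and the minimizer in (2) each add finitely many quantifiers. ∎

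**Corollary 1.** Fix $n$, $m$ and a rational $\varepsilon\in(0,1)$. Given rational data satisfying Assumption 1, a rational state $x$ and a rational number $c$, one can distinguish the case $V_{\rm opt}((1+\varepsilon)x)\le c$ from the case $V_{\rm opt}(x)>c$ in time polynomial in the bit length of the input. □

*Proof.* By (19), it suffices to decide whether $V(x;\Theta)\le c$. Once the data are substituted, the formula above has a fixed number of variables and $O(s)$ polynomials of fixed degree. Cylindrical algebraic decomposition decides such formulas in polynomial time [19, Ch. 11]. ∎

### C. Limits of the guarantee

**Proposition 2.**

i) For $n=1$, $m=s=2$ and any constant $C\ge1$, no semialgebraic function of $(x,\Theta)$ satisfies $V_{\rm opt}\le V\le C\,V_{\rm opt}$ on $\frac23\mathcal D$ for all data satisfying Assumption 1.

ii) There is a problem with three states and a single one-sided linear constraint, satisfying Assumption 1, for which no semialgebraic function of $x$ satisfies (19), for any $\varepsilon>0$. □

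*Proof.* i) Take $x=1$ in Example 1. Then $V$ would be a semialgebraic function of $\rho$ that tends to infinity and is $O(\ln\rho)$. By its Puiseux expansion [19], a semialgebraic function that tends to infinity grows at least as a positive power of $\rho$. This is a contradiction.

ii) Take $B=0$, $Q=I$, $R=1$, and
$$\dot x_1=-2x_1+x_2,\qquad\dot x_2=-2x_2,\qquad\dot x_3=-x_3,$$
with the constraint $x_1-x_3\le1$. By (19), $\mathcal D/(1+\varepsilon)\subseteq\operatorname{dom}V\subseteq\mathcal D$. Hence $\operatorname{dom}V$ and $\mathcal D$ contain the same rays from the origin. If $V$ were semialgebraic, so would be the union of these rays, which is
$$\{x\mid(x_1+tx_2)e^{-t}\le x_3\ \text{ for all }t\ge0\}.$$
Its section with $x_2=1$ and $x_1\le0$ is $\{x_3\ge e^{x_1-1}\}$, which is not semialgebraic. ∎

## V. Conclusion and outlook

For stabilizable and observable linear-quadratic problems with symmetric linear constraints, bounded complexity is compatible with exact local optimality, an almost maximal domain and near-optimal cost in the sense of (19). The degree and the number of branches of a father depend only on the number of states and on the accuracy.

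These results establish existence and are not yet a practical design method. The constants in (5) are large, and we have not estimated the size of a quantifier-free formula in Theorem 3. It remains open whether fathers can be computed by a convex program of fixed size, what the smallest possible degree is, and whether the results extend to constraints of bounded asymmetry.
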